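# Incomparability of neural networks based on admissible NCP-functions, and the choice of the generalized Fischer-Burmeister exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether one NCP-function can give a better steepest descent neural network than another. We consider admissible functions, a class defined by three elementary conditions. It contains the squared generalized and penalized Fischer-Burmeister functions and the implicit Lagrangian. For any two admissible functions that are not proportional, we construct a linear complementarity problem with a unique regular solution and bounded level sets on which the first network converges globally and the second is trapped. For the generalized Fischer-Burmeister function $\phi_p$, the exponents $p\in[2,3]$ giving global convergence can form exponentially many components, and deciding whether one exists is $\Sigma_2^{\rm P}$-hard. Finally, any two disjoint compact sets of exponents can be made fast and arbitrarily slow, respectively, on a strongly monotone problem with a common open set of initial states.

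**Key words.** Complementarity problem, neural network, NCP-function, generalized Fischer-Burmeister function, global convergence.

## 1 Introduction

Many optimality and equilibrium conditions take the form of a nonlinear complementarity problem (NCP). For a mapping $F:\mathbb R^n\to\mathbb R^n$, it asks for a point $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad \langle x,F(x)\rangle=0. \tag{1}$$
When $F(x)=Mx+q$, we call (1) a linear complementarity problem (LCP) of order $n$. A standard way of turning (1) into a minimization problem uses the following notion.

**Definition 1.1** An *NCP-function* is a real function on $\mathbb R^2$ whose zero set is $\{(a,b)\mid \min\{a,b\}=0\}$.

The generalized Fischer-Burmeister (FB) function and its square are examples:
$$\phi_p(a,b)=\|(a,b)\|_p-(a+b),\qquad \psi_p=\tfrac12\phi_p^2,\qquad 1<p<\infty .$$
Every nonnegative, continuously differentiable NCP-function $\psi$ gives an energy and a neural network,
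$$\Psi(x)=\sum_{i=1}^n\psi(x_i,F_i(x)),\qquad \frac{dx(t)}{dt}=-\rho\nabla\Psi(x(t)),\qquad \rho>0. \tag{2}$$
We say that $\psi$ *solves* a problem if every trajectory of (2), from every initial state, converges to a solution.

Liao and Qi [12] studied a network of this kind for the LCP. Chen, Ko and Pan [5] introduced the network based on $\psi_p$. They showed that its equilibria are solutions when $F$ is a $P_0$-function, that its level sets are bounded when $F$ is a uniform $P$-function, and that regular solutions are exponentially stable. From an upper estimate and simulations they concluded that increasing $p$ speeds up convergence. They also recalled the observation that decreasing $p$ tends to improve the global behavior of descent methods.

Other comparisons of NCP-functions rest on experiments [1, 2, 15] or on particular properties. For monotone $F$, stationary points of the FB energy are solutions [10], whereas those of the implicit Lagrangian need not be [16]. Penalizing the FB function gives bounded level sets under weaker assumptions [4]. Necessary and sufficient conditions for a given stationary point to be a solution appear in [7, 9]. None of these results decides whether one function solves every problem that another solves.

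In this paper we prove that, apart from rescaling, this never happens among the admissible functions of Definition 2.1. We also show how irregular the dependence on $p$ can be.

- Take two compact families of functions, admissible with a common constant, such that no member of one is proportional to a member of the other. Some LCP is solved by the whole first family and by no member of the second (Theorem 4.1). This LCP has a unique regular solution and bounded level sets, but is not monotone.
- For such an LCP of order $5k+74$, the set of $p\in[2,3]$ for which $\psi_p$ solves it can have at least $2^{k-3}$ components. Deciding whether this set is nonempty is $\Sigma_2^{\rm P}$-hard (Corollary 4.2). In comparison, solvability of an LCP is only NP-complete [6].
- Convergence and divergence can be prescribed on any two disjoint compact sets of exponents by a linear program in two variables. Its strongly monotone perturbations make the first set fast and the second arbitrarily slow, from the same initial states (Theorem 5.1).

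Thus, if either the $P_0$ property or the boundedness of level sets is dropped from the convergence theory of [5], no ordering of the exponents remains. To our knowledge these results are new. Two of our tools are classical: the representation of piecewise affine functions by complementary pairs [8], and the encoding of Boolean variables by complementarity [6]. Examples in a similar spirit are known for the parameter of a branching rule in integer programming [3].

Throughout, $a_+=\max\{a,0\}$, $\|\cdot\|$ is the Euclidean norm, $e_i$ is the $i$th unit vector, and $\mathbf 1$ is the vector of ones. We write $D\psi=\nabla_a\psi+\nabla_b\psi$, and $\Psi_p$ is the energy built from $\psi_p$. We do not assume that trajectories are unique; statements about them apply to all solutions of (2).

## 2 Preliminaries

This section introduces the functions and problems that we work with. Two facts will be used repeatedly. First, the line through $(a,b)$ with direction $(1,1)$ meets the zero set of an NCP-function exactly once, at $(a,b)-\min\{a,b\}(1,1)$. Second,
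$$\min\{z,z-w\}=z-w_+. \tag{3}$$

**Definition 2.1** A nonnegative, continuously differentiable NCP-function $\psi$ is *admissible*, with constant $C\ge1$, if

**(A1)** $\nabla_a\psi\cdot\nabla_b\psi\ge0$, and $\nabla\psi$ vanishes only where $\psi$ does;

**(A2)** $|\nabla_a\psi(a,b)|\le C|\nabla_b\psi(a,b)|$ whenever $a\ge b$;

**(A3)** $\psi(a,b)\to\infty$ as $|\min\{a,b\}|\to\infty$.

The set $\mathcal A_C$ of these functions carries the topology of locally uniform convergence of functions and gradients.

**Lemma 2.1** *The following functions belong to $\mathcal A_1$.*

**(a)** *$\frac12\phi^2$, where $\phi$ is $\phi_p$, or the Kanzow–Kleinmichel function $\sqrt{(a-b)^2+\lambda ab}-a-b$ with $0<\lambda<4$, or the penalized FB function $\lambda\phi_2-(1-\lambda)a_+b_+$ with $0<\lambda<1$.*

**(b)** *The implicit Lagrangian $ab+\frac1{2\lambda}\left[(a-\lambda b)_+^2-a^2+(b-\lambda a)_+^2-b^2\right]$ with $\lambda>1$.*

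**Proof.** These are known to be nonnegative, continuously differentiable NCP-functions [4, 5, 11, 13].

(a) Off the zero set, direct differentiation shows that both partial derivatives of $\phi$ are nonpositive and that $\nabla_a\phi-\nabla_b\phi$ has the sign of $a-b$. Moreover $D\phi\le-c$, where $c=2-2^{1/p}$, $2-\sqrt\lambda$ and $\lambda(2-\sqrt2)$, respectively. This gives (A1) and (A2). Integration in the direction $(1,1)$ gives $|\phi|\ge c|\min\{a,b\}|$, and hence (A3).

(b) The function is symmetric, and $\nabla_a\psi=\min\{b,\lambda a\}-\min\{b,a/\lambda\}$. This derivative is zero or has the sign of $a$, and it vanishes when $a>0>b$. So the product of the partial derivatives is nonnegative. For $a\ge b$ we have $|\nabla_a\psi|\le c|b|\le|\nabla_b\psi|$, with $c=1-1/\lambda$ if $b\ge0$ and $c=\lambda-1$ if $b<0$. This gives (A1) and (A2), and (A3) again follows by integration. □

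For the generalized FB function we put
$$\alpha_p=(2-2^{1/p})^2,\qquad \beta_p=(2+2^{1/p})^2,\qquad \chi(p)=\alpha_p/\beta_p .$$
The function $\chi$ is strictly increasing and takes values in $(0,1/9)$.

**Lemma 2.2** *The map $p\mapsto\psi_p$ is continuous into $\mathcal A_1$, and the following hold.*

**(a)** *$\psi_p(a,a)$ equals $\alpha_pa^2/2$ for $a\ge0$ and $\beta_pa^2/2$ for $a\le0$. Also $\nabla\psi_p(1,1)=\frac12(\alpha_p,\alpha_p)$.*

**(b)** *$\psi_p\ge\frac12\alpha_p\min\{a,b\}^2$ and $|D\psi_p|\ge\alpha_p|\min\{a,b\}|$. If $\nabla_a\psi_p(a,b)=0$, then $\nabla_b\psi_p(a,b)=0$.*

**(c)** *As $b/a\to0$ with $a>0$, uniformly for $p$ in compact subsets of $(1,\infty)$,*
$$\nabla_a\psi_p=\tfrac{p-1}{p}\,b\,|b/a|^p(1+o(1)),\qquad \nabla_b\psi_p=b\,(1+o(1)).$$
*The same holds with $a$ and $b$ interchanged.*

**Proof.** Off the origin, $\nabla_a\phi_p=\operatorname{sgn}(a)|a|^{p-1}\|(a,b)\|_p^{1-p}-1$, and similarly for $\nabla_b\phi_p$. These expressions are bounded and jointly continuous in $(a,b,p)$, which gives the continuity claim. Part (a) is immediate. The inequalities in (b) follow from the proof of Lemma 2.1(a). The last claim of (b) holds because $\nabla_a\phi_p=0$ only if $a>0=b$. For (c), we have $\phi_p=-b(1+o(1))$, $\nabla_b\phi_p=-1+o(1)$ and $\nabla_a\phi_p=(1+|b/a|^p)^{-(p-1)/p}-1$. □

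**Definition 2.2** An LCP is *well-posed* if

**(a)** $M$ is an $R_0$-matrix, that is, $\min\{x,Mx\}=0$ implies $x=0$;

**(b)** it has exactly one solution $x^*$;

**(c)** $x^*$ is *regular*: there is no pair $(U,V)\ne0$ with $U+M^TV=0$ such that, for all $i$, we have $U_iV_i\ge0$, $U_ix_i^*=0$ and $V_iF_i(x^*)=0$.

Condition (c) implies regularity in the sense of [5] for every $p$. Direct sums of well-posed problems are well-posed, and on a direct sum the network decouples.

**Definition 2.3** A *trap* for $\psi$ is a bounded open set $\Omega$ whose closure contains no solution and which contains a point $\bar x$ with $\Psi(\bar x)<\min_{\partial\Omega}\Psi$.

A trap contains a local minimizer of $\Psi$ that is not a solution. Trajectories starting near $\bar x$ never leave the trap, so $\psi$ does not solve the problem.

**Lemma 2.3** *Let $\psi$ be admissible and let $F$ be affine.*

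**(a)** *Every trajectory extends to $[0,\infty)$, has nonincreasing energy, and satisfies*
$$\rho\int_0^\infty\|\nabla\Psi(x(t))\|^2dt\le\Psi(x(0)),\qquad \|x(t)-x(t')\|^2\le\rho|t-t'|\,\Psi(x(0)).$$
*Its accumulation points are equilibria.*

**(b)** *For a well-posed LCP the level sets of $\Psi$ are bounded. If $x^*$ is the only equilibrium, then $\psi$ solves the problem.*

**(c)** *Split the variables of a well-posed LCP as $x=(x',x'')$. Let $B$ be a bounded open set whose closure omits the $x'$-part of $x^*$. If $\bar x'\in B$ and $\Psi(x)>\Psi(\bar x)$ whenever $x'\in\partial B$, then $\psi$ has a trap.*

**Proof.** (a) The estimates follow from $d\Psi/dt=-\rho\|\nabla\Psi\|^2$ and the Cauchy–Schwarz inequality. They exclude escape in finite time. Each visit to a small neighborhood of a point with $\nabla\Psi\ne0$ is followed by a fixed loss of energy within a fixed time. Such a point is therefore not an accumulation point.

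(b) The $R_0$ property gives $\|\min\{x,Mx+q\}\|\ge c\|x\|-\|q\|$ for some $c>0$. Now apply (A3) and part (a).

(c) By (b), the set $B\times\{\|x''\|<R\}$ is a trap for large $R$. □

## 3 Neural network model on a class of test problems

We now construct problems on which the equilibria of every admissible network can be located. Fix $C\ge1$ and put
$$\gamma=C+1,\qquad W=\gamma^2+1 .$$
Let $G(x)=Tx+d$ on $\mathbb R^m$, where $T$ is lower triangular with unit diagonal. By (3) and forward substitution, the LCP defined by $G$ has a unique solution $x^*$. We denote its energy by $\Psi^G$. Let $\varepsilon,K>0$, and let $g,\lambda_1,\dots,\lambda_J$ be affine functions on $\mathbb R^m$ such that
$$\max_j\lambda_j(x^*)>\varepsilon. \tag{4}$$
For $s\in\mathbb R$ define
$$\ell_0(x,s)=1-s-\varepsilon,\qquad \ell_j(x,s)=s-1+\lambda_j(x)\quad(1\le j\le J).$$
Then
$$\ell_0+\ell_j=\lambda_j-\varepsilon\qquad(1\le j\le J). \tag{5}$$
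Let $\sigma_0=-1$ and $\sigma_j=1$ for $j\ge1$, so that $\partial\ell_j/\partial s=\sigma_j$. The *test problem* is the LCP in $X=(x,s,z_0,\dots,z_J)$ given by
$$F_x=G(x),\qquad F_s=1-\gamma(s-1)-g(x)+\frac WK\sum_{j=0}^J\sigma_jz_j,\qquad F_{z_j}=z_j-K\ell_j(x,s). \tag{6}$$
By (3), the pair $(z_j,F_{z_j})$ is complementary exactly when $z_j=K(\ell_j)_+$. When this holds for all $j$, $F_s$ equals
$$f(x,s)=1-\gamma(s-1)-g(x)+W\sum_{j=0}^J\sigma_j\,\ell_j(x,s)_+ .$$
Off its breakpoints, $f$ has slope $-\gamma+W\cdot\#\{j\mid\ell_j>0\}$ in $s$. Thus it decreases in $s$ only on the polyhedron where all $\ell_j\le0$. We will show that all equilibria other than the solution lie over this polyhedron.

**Lemma 3.1** *Let $M$ be the matrix of (6). Suppose that $U=(U^x,u,U_0,\dots,U_J)$ and $V=(V^x,v,V_0,\dots,V_J)$ are not both zero, have nonnegative componentwise products, and satisfy $U+M^TV=0$. Then $v\neq0$, the numbers $\theta_j=V_j/(U_j+V_j)$ are defined and nonnegative, and*
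$$\sum_{j=0}^J\theta_j\le\frac\gamma W<\frac1\gamma,\qquad U^x+T^TV^x=v\Big(\nabla g-W\sum_{j=1}^J\theta_j\nabla\lambda_j\Big).$$

**Proof.** The equation $U+M^TV=0$ reads
$$U_j+V_j=-\frac{\sigma_jWv}K,\qquad u=\gamma v+K\sum_{j=0}^J\sigma_jV_j,\qquad U^x+T^TV^x=v\nabla g+K\sum_{j=1}^JV_j\nabla\lambda_j .$$
Two numbers with zero sum and nonnegative product both vanish. Hence $v=0$ would give $U_j=V_j=0$, then $u=0$, and then $U^x=V^x=0$ by backward substitution. So $v\ne0$.

It follows that $\theta_j\in[0,1]$ is defined and $KV_j=-\sigma_jW\theta_jv$. The second equation becomes $W\sum_j\theta_j=\gamma-u/v\le\gamma$. The third becomes the stated identity. □

**Proposition 3.1** *The test problem is well-posed.*

**Proof.** A point is a solution exactly when $x=x^*$, $z_j=K(\ell_j)_+$ for all $j$, and $\min\{s,f(x^*,s)\}=0$. By (4) and (5), for every $s$ some $\ell_j(x^*,s)$ is positive. Hence $f(x^*,\cdot)$ has slope at least $W-\gamma>0$, and there is exactly one solution.

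At this solution some $z_j$ is positive. A pair $(U,V)$ violating regularity would have $U_j=0$, hence $\theta_j=1$, which contradicts Lemma 3.1.

In the homogeneous problem we find successively $x=0$, $s\ge0$, $z_0=0$, $z_j=Ks$ for $j\ge1$, and $(JW-\gamma)s^2=0$. Thus $M$ is an $R_0$-matrix. □

**Proposition 3.2** *Let $\psi\in\mathcal A_C$, and let $(x,s,z)$ be an equilibrium other than the solution. Then $\lambda_j(x)<\varepsilon$ for all $j$, and*
$$\nabla\Psi^G(x)=v\Big(\nabla g-\sum_{j=1}^J\mu_j\nabla\lambda_j\Big)\quad\text{for some } v\ne0,\ \ \mu_j\ge0,\ \ \sum_j\mu_j\le\gamma. \tag{7}$$

**Proof.** Let $U$ and $V$ collect the values of $\nabla_a\psi$ and $\nabla_b\psi$ at the pairs $(X_i,F_i(X))$. Then $\nabla\Psi=U+M^TV$, and Lemma 3.1 applies by (A1). This gives (7) with $\mu_j=W\theta_j$.

If $\ell_j\ge0$, then $z_j\ge F_{z_j}$, and (A2) gives $\theta_j\ge1/\gamma$. This is impossible. So all $\ell_j$ are negative, and (5) completes the proof. □

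The last lemma of this section will produce traps.

**Lemma 3.2** *Let $\psi\in\mathcal A_C$ and $(u^0,v^0)=\nabla\psi(1,1)$. Then $v^0>0$. If $s\ge1-\varepsilon$ and $\lambda^*:=\max_j\lambda_j(x)\ge0$, then*
$$u^0(s-1)+v^0(f(x,s)-1)\ \ge\ -v^0g(x)+v^0\max\{\lambda^*,|s-1|\}.$$

**Proof.** The function $a\mapsto\psi(a,a)$ vanishes at $0$, and for $a>0$ it is positive with nonzero derivative. Thus $u^0+v^0>0$. By (A1) and (A2), $0\le u^0\le Cv^0$. Hence $v^0>0$ and $\gamma'=\gamma-u^0/v^0\in[1,\gamma]$.

Put $h=s-1+\lambda^*$. Since $\ell_0\le0$, the left side divided by $v^0$ is at least
$$-g-\gamma'(s-1)+Wh_+=-g+\gamma'\lambda^*+(Wh_+-\gamma'h)\ge-g+\lambda^*+|h| .$$
Finally, $\lambda^*+|h|\ge\max\{\lambda^*,|s-1|\}$. □

## 4 Convergence and trapping of the trajectory

We first compare arbitrary admissible functions, and then turn to the choice of $p$.

**Theorem 4.1** *Let $\mathcal G,\mathcal B\subset\mathcal A_C$ be nonempty compact sets such that no member of $\mathcal G$ is a constant multiple of a member of $\mathcal B$. Let $\delta>0$. There is a well-posed LCP with the following properties.*

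**(a)** *Every $\psi\in\mathcal G$ solves it.*

**(b)** *Every $\psi\in\mathcal B$ has a trap. For a standard Gaussian initial state, with probability at least $1-\delta$ no trajectory of its network converges to the solution.*

**Proof.** Steps 1–3 treat a single $\psi^0\in\mathcal B$.

*Step 1: the data.* For $\psi\in\mathcal G$, the nonzero functions $D\psi$ and $D\psi^0$ are linearly independent. Otherwise some $\psi-c\psi^0$ would be constant on each line with direction $(1,1)$, and hence zero. So there are two points at which the values of $D\psi$ and $D\psi^0$ form a nonsingular $2\times2$ matrix. This condition is open in $\psi$. By compactness there are points $(a_i,b_i)$, $1\le i\le m$, such that
$$(D\psi(a_i,b_i))_i\ \text{ and }\ (D\psi^0(a_i,b_i))_i\ \text{ are linearly independent for all }\psi\in\mathcal G. \tag{8}$$

Let $G(x)=x-a+b$. Then $\nabla\Psi^G(x)=(D\psi(x_i,G_i(x)))_i$, and (8) shows that $x^*\ne a$. With $v^0=\nabla_b\psi^0(1,1)$, put
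$$w=\frac1{v^0}(D\psi^0(a_i,b_i))_i,\qquad g(x)=w^T(x-a).$$
For $0<\eta<\|x^*-a\|_\infty$, let the $\lambda_j$ be the $2m$ functions $\pm\eta(x_i-a_i)$, and let $\varepsilon=\eta^2$. Then (4) holds.

*Step 2: the choice of $\eta$.* We claim that for small $\eta$ the solution is the only equilibrium, for all $K$ and all $\psi\in\mathcal G$. Otherwise Proposition 3.2 gives $\eta_k\to0$, functions $\psi^k\in\mathcal G$, and points $x^k$ with $\|x^k-a\|_\infty<\eta_k$, such that $(D\psi^k(x_i^k,G_i(x^k)))_i$ is a multiple of a vector within $\gamma\eta_k$ of $w$. Along a subsequence, $\psi^k\to\psi\in\mathcal G$. Linear dependence passes to the limit, contradicting (8).

Fix such an $\eta$. By Lemma 2.3(b), every member of $\mathcal G$ solves the test problem.

*Step 3: the choice of $K$.* In this step all energies are built from $\psi^0$. Put
$$E(x,s)=\Psi^G(x)+\psi^0(s,f(x,s)),\qquad \nu=\max\{\eta\|x-a\|_\infty,|s-1|\}.$$
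The function $f$ is Lipschitz, $f(a,1)=1$, and $\nabla\Psi^G(a)=v^0\nabla g$. A first-order expansion and Lemma 3.2 give
$$E(x,s)-E(a,1)\ge v^0\nu-o(\nu).$$
Choose $r\in(0,\varepsilon)$ so that this difference is at least $v^0r/2$ when $\nu=r$. Neither $E$ nor $r$ depends on $K$. The point $\bar X=(a,1,0)$ has energy $E(a,1)$.

Suppose that $\nu=r$ and $\Psi(x,s,z)\le\Psi(\bar X)$. By (A3) and (3), $|z_j-K(\ell_j)_+|\le R$ with $R$ independent of $K$. Hence $|F_s-f|\le W(J+1)R/K$. Since $\psi^0$ is uniformly continuous on compact sets, for large $K$ we obtain
$$\Psi(x,s,z)\ge\Psi^G(x)+\psi^0(s,F_s)\ge E(x,s)-v^0r/4>\Psi(\bar X),$$
a contradiction. By (4), the solution has $\nu>\varepsilon$. So Lemma 2.3(c), with $B=\{\nu<r\}$, gives a trap $\Omega$.

*Step 4: direct sums.* Some closed ball $B_0\subset\Omega$ satisfies $\max_{B_0}\Psi<\min_{\partial\Omega}\Psi$. This inequality persists for all $\psi$ in a neighborhood of $\psi^0$. Cover $\mathcal B$ by finitely many such neighborhoods, and take the direct sum of $k$ copies of each corresponding test problem.

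The sum is well-posed and satisfies (a). A trap in one block gives a trap for the sum by Lemma 2.3(c), with the other blocks of $\bar X$ placed at their solutions. Convergence fails whenever one copy of the relevant block starts in its ball $B_0$. If $\delta_0>0$ is the least Gaussian measure of these balls, this has probability at least $1-(1-\delta_0)^k$. A large $k$ gives (b). □

**Corollary 4.1** **(a)** *Let $\psi$ and $\psi'$ be admissible. Then $\psi'$ solves every well-posed LCP solved by $\psi$ if and only if $\psi'=c\psi$ for some $c>0$.*

**(b)** *For any nonempty disjoint compact sets $P_+,P_-\subset(1,\infty)$, some well-posed LCP is solved by $\psi_p$ for all $p\in P_+$ and has a trap for all $p\in P_-$.*

**Proof.** Multiplying $\psi$ by a positive constant only rescales time. The converse in (a) is Theorem 4.1 for singletons. For (b), the functions $\psi_p$ are pairwise nonproportional because $\psi_p(1,1)/\psi_p(-1,-1)=\chi(p)$. □

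For instance, some well-posed LCP is solved by the implicit Lagrangian with $\lambda=2$ but traps both the FB network and the penalized FB network with $\lambda=1/2$.

Next we make the outcome depend on the binary digits of $16\chi(p)$. Since $16\chi(2)\approx0.471$ and $16\chi(3)\approx0.825$,
$$[\tfrac12,\tfrac34]\subset16\chi([2,3])\subset[0,1]. \tag{9}$$
For $\iota\in\{0,1\}^k$, let $I_\iota$ be the closed interval of length $2^{-k}$ with left endpoint $\sum_{i=1}^k2^{-i}\iota_i$.

**Theorem 4.2** *Let $\varphi$ be a Boolean formula in conjunctive normal form with $N_0$ variables and $m_0$ clauses, and let $1\le k\le N_0$. Call $\iota\in\{0,1\}^k$ extendable if some satisfying assignment begins with $\iota$. One can construct in polynomial time a well-posed LCP with rational data, of order $5N_0+m_0+73$, such that the following hold for every $p\in[2,3]$.*

**(a)** *If $16\chi(p)$ lies in the middle half of $I_\iota$ and $\iota$ is not extendable, then $\psi_p$ solves the LCP.*

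**(b)** *If $16\chi(p)\in I_\iota$ and $\iota$ is extendable, then $\psi_p$ has a trap.*

**Proof.** Delete repeated literals within each clause. Insert 13 unused variables after the first $k$, and call the resulting variables $\tau_1,\dots,\tau_N$. We use $C=1$, so that $\gamma=2$ and $W=5$. For $p\in[2,3]$ we have $\frac13<\alpha_p<1$ and $\beta_p<12$. Put
$$\eta=2^{-k-8},\qquad\varepsilon=\eta^2,\qquad H=32(N+1),\qquad c(\tau)=\frac1{16}\sum_{i=1}^{k+13}2^{-i}\tau_i .$$
For $x=(x_1,x_2,\tau,y)\in\mathbb R^{2+2N}$ define
$$G(x)=\big(x_1,\ x_2,\ \tau,\ y-K(2\tau-\mathbf 1)\big),$$
$$\xi_1=x_1-1,\qquad\xi_2=x_2+c(\tau),\qquad g=2\xi_1-2\xi_2.$$
For each clause, let $L(\tau)$ be the sum of its literals, with $\neg\tau_i$ read as $1-\tau_i$. The functions $\lambda_j$ are
$$\pm\eta\xi_1,\quad\pm\eta\xi_2,\qquad -H\tau_i,\quad H(\tau_i-1),\quad H(\tau_i-y_i/K),\qquad\tfrac12-L(\tau), \tag{10}$$
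over all $i$ and all clauses. Thus $J=4+3N+m_0$, which gives the stated order. Here $x^*=0$, and (4) holds because $-\eta\xi_1=\eta$ at $x^*$.

Let the integer $C_0\ge1$ bound the norms of the gradient and Hessian of $\psi_p$ on $[\frac12,\frac32]^2$ for all $p\in[2,3]$. It is an absolute constant. Set
$$\Lambda=2+4/\eta+10J,\qquad r=\frac1{20C_0\Lambda^2},\qquad K=\frac{400C_0(J+1)H^2}{r}.$$
Then $r<\varepsilon$, $\Lambda r\le\frac14$ and $K^2\ge6H^2/\varepsilon$. All data have polynomial length.

(a) By Lemma 2.3(b), it suffices to exclude equilibria other than the solution. At such a point, Proposition 3.2 shows that every function in (10) is less than $\varepsilon$. In particular $|\xi_1|,|\xi_2|<\eta$. The first two components of (7) are
$$\alpha_px_1=v(2+\eta_1),\qquad D\psi_p(x_2,x_2)=-v(2+\eta_2),\qquad|\eta_1|,|\eta_2|\le2\eta .$$
Hence $0<v<1$, $x_2<0$, and $-x_2=\chi(p)\,x_1(2+\eta_2)/(2+\eta_1)$. The factor multiplying $\chi(p)$ differs from $1$ by at most $4\eta$. Since $\chi<1/9$, we get
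$$|c(\tau)-\chi(p)|\le2\eta. \tag{11}$$

The $y_i$-component of (7) gives $|D\psi_p(y_i,y_i-K(2\tau_i-1))|\le2H/K$. By Lemma 2.2(b) and (3),
$$|y_i/K-(2\tau_i-1)_+|\le6H/K^2\le\varepsilon/H.$$
Since $\tau_i-(2\tau_i-1)_+=\min\{\tau_i,1-\tau_i\}$, the bounds on (10) yield
$$-\varepsilon/H<\min\{\tau_i,1-\tau_i\}<2\varepsilon/H .$$
So $\|\tau-\bar\tau\|_\infty\le2\varepsilon/H$ for some $\bar\tau\in\{0,1\}^N$.

A clause that is false at $\bar\tau$ would have $L(\tau)\le4N\varepsilon/H<\varepsilon$, contradicting $\frac12-L(\tau)<\varepsilon$. Thus $\bar\tau$ satisfies $\varphi$. By (11), $|16c(\bar\tau)-16\chi(p)|\le48\eta<2^{-k-2}$. Hence $16c(\bar\tau)$ is interior to $I_\iota$, so $\bar\tau$ begins with $\iota$. This contradicts the hypothesis.

(b) Choose a satisfying assignment $\bar\tau$ that begins with $\iota$. Set its unused variables so that $|16c(\bar\tau)-16\chi(p)|\le2^{-k-13}$. Write $\zeta=(x_1,x_2,\tau,s)$ and $\bar\zeta=(1,-c(\bar\tau),\bar\tau,1)$. The quantity
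$$\nu=\max\{\eta|\xi_1|,\ \eta|\xi_2|,\ H\|\tau-\bar\tau\|_\infty,\ |s-1|\}$$
is a norm of $\zeta-\bar\zeta$. Complete $\zeta$ to a point $X(\zeta)$ by setting $y_i=K(2\tau_i-1)_+$ and then $z_j=K(\ell_j)_+$. Its energy is
$$E(\zeta)=\psi_p(x_1,x_1)+\psi_p(x_2,x_2)+\sum_i\psi_p(\tau_i,\tau_i)+\psi_p(s,f).$$

Let $\nu\le r$. At $X(\zeta)$ the clause functions in (10) are negative, and the largest of the three functions with index $i$ is $H|\tau_i-\bar\tau_i|$. So $\max\{\lambda^*,|s-1|\}=\nu$ and $|f-1|\le\Lambda\nu$. We use the convexity of $a\mapsto\psi_p(a,a)$ for the diagonal terms of $E$. For the last term we use Taylor's formula and Lemma 3.2 with $v^0=\alpha_p/2$. The terms in $\xi_1$ cancel, and we obtain
$$E(\zeta)-E(\bar\zeta)\ge\frac{\alpha_p}2\nu+\beta_p\big(\chi(p)-c(\bar\tau)\big)\xi_2+\Big[\beta_pc(\bar\tau)\,c(\tau-\bar\tau)+\alpha_p\bar\tau^T(\tau-\bar\tau)\Big]-C_0\Lambda^2\nu^2 .$$
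The second term has absolute value at most $2^{-k-13}\nu/\eta=\nu/32$. The bracket has absolute value at most $(N+1)\nu/H=\nu/32$. Consequently
$$E(\zeta)-E(\bar\zeta)\ge r/10-C_0\Lambda^2r^2=r/20\qquad\text{when }\nu=r. \tag{12}$$

Now let $X$ be any point with $\nu=r$ and $\Psi_p(X)\le E(\bar\zeta)$. Since $E(\bar\zeta)\le N+3$, Lemma 2.2(b) bounds each $|\min\{X_i,F_i(X)\}|$ by $\sqrt{6(N+3)}\le H$. We compare $X$ with $X(\zeta)$ using (3). The values of $y_i/K$ differ by at most $H/K$, those of $\ell_j$ by at most $H^2/K$, and those of $z_j/K$ by at most $2H^2/K$. The values of $F_s$ therefore differ by at most $10(J+1)H^2/K=r/(40C_0)$.

By (12), $\Psi_p(X)\ge E(\zeta)-r/40>E(\bar\zeta)$, a contradiction. The solution has $\nu\ge\eta>r$, so Lemma 2.3(c) gives a trap. □

**Corollary 4.2** *For an LCP, let $\mathcal P$ be the set of $p\in[2,3]$ for which $\psi_p$ solves it.*

**(a)** *For every $k\ge3$ there is a well-posed LCP of order $5k+74$ for which $\mathcal P$ has at least $2^{k-3}$ connected components.*

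**(b)** *For well-posed LCPs with rational data, it is $\Sigma_2^{\rm P}$-hard to distinguish the case where $\mathcal P$ contains an open interval from the case where every $p\in[2,3]$ has a trap.*

**Proof.** (a) Take $N_0=k$ and $\varphi=\tau_k$. The $2^{k-2}$ intervals $I_\iota\subset[\frac12,\frac34]$ correspond alternately to nonextendable and extendable strings. Apply Theorem 4.2 and (9).

(b) Given a formula in conjunctive normal form and an initial block of its variables, it is $\Sigma_2^{\rm P}$-complete to decide whether some assignment $\iota'$ of the block is not extendable [14]. Put two new variables $\tau_1,\tau_2$ at the front of the block, and add the literals $\neg\tau_1$ and $\tau_2$ to every clause. The nonextendable strings are now exactly the strings $(1,0,\iota')$ with $\iota'$ nonextendable. Their intervals lie in $[\frac12,\frac34]$. Theorem 4.2 and (9) complete the reduction. □

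**Remark 4.1** **(a)** Corollary 4.1(b) fails if $M$ is also required to be a $P_0$-matrix. In that case every equilibrium is a solution [5, Proposition 4.1], so every $\psi_p$ solves the problem.

**(b)** The solutions of the problems in Corollary 4.2 are easy to compute, as the proof of Proposition 3.1 shows. Deciding whether a suitable exponent exists is therefore hard even when the solution is known.

## 5 Monotone examples

In this section we keep monotonicity and drop the $R_0$ property. A perturbation then gives strongly monotone, Lipschitz continuous mappings, the class for which convergence rates are discussed in [5, Remark 4.1].

**Theorem 5.1** *Let $P_+,P_-\subset(1,\infty)$ be nonempty disjoint compact sets. There are a skew-symmetric matrix $M$ and a vector $q>0$, arising from a linear program in two variables, and a nonempty bounded open set $O$, with the following properties. For $\mu\ge0$ let $F(X)=(M+\mu I)X+q$, so that the unique solution is $0$.*

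**(a)** *Let $\mu=0$. For $p\in P_+$, $\psi_p$ solves the problem. For $p\in P_-$, every trajectory starting in $O$ tends to infinity.*

**(b)** *There are $\mu_0,C_1,C_2>0$ such that, for $0<\mu\le\mu_0$, every trajectory starting in $O$ satisfies*
$$\|X(t)\|\le C_1e^{-\rho t/2}\quad\text{for all }t\ge0,\qquad\text{if }p\in P_+,$$
$$\|X(t)\|\ge1\quad\text{for }0\le\rho t\le C_2\,\mu^{-1-1/p},\qquad\text{if }p\in P_- .$$

**Proof.** We may take $\rho=1$.

*Step 1: the data.* By the Weierstrass theorem there is a polynomial $Q(\vartheta)=\sum_k\pi_k\vartheta^k$ with
$$Q(1)>0,\qquad Q(2^p)>0\ \text{ on }P_+,\qquad Q(2^p)<0\ \text{ on }P_- .$$
We keep only the indices with $\pi_k\neq0$, and put $\kappa_k=\operatorname{sgn}(\pi_k)2^k$. For $\epsilon,L>0$, let $A$ have the rows
$$a_k^T=\sqrt{L|\pi_k|2^{-k}}\ \big(1+\epsilon\kappa_k,\ 1-\epsilon\kappa_k\big).$$
Define $h=(1,-1)^T$, $\bar y=Ah$, $c=h+A^T\bar y$, and
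$$M=\begin{pmatrix}0&-A^T\\A&0\end{pmatrix},\qquad q=\begin{pmatrix}c\\ \mathbf 1\end{pmatrix}.$$
For $\mu=0$ this is the optimality system of $\min\{c^Tx\mid Ax\ge-\mathbf 1,\ x\ge0\}$.

We have $A^T\bar y=2\epsilon L\,[Q(1)\mathbf 1+O(\epsilon)]$. For $d\in\mathbb R^2_+$ with $d_1+d_2=1$, put
$$\Gamma(p,d):=\sum_ka_k\bar y_k\Big|\frac{\bar y_k}{a_k^Td}\Big|^p=(2\epsilon)^{p+1}L\sum_k\frac{\pi_k2^{kp}}{(1+\epsilon\kappa_k(d_1-d_2))^p}\begin{pmatrix}1+\epsilon\kappa_k\\1-\epsilon\kappa_k\end{pmatrix},$$
and let $\Theta_p=(2\epsilon)^{p+1}L\,Q(2^p)$. Fix $\epsilon$ so small that $A$ and $A^T\bar y$ have positive entries and
$$0.9\le\Gamma_i(p,d)/\Theta_p\le1.1\qquad\text{for }i=1,2,\ \text{all }d,\ \text{and all }p\in P_+\cup P_-. \tag{13}$$
This choice does not depend on $L$. Then fix $L$ so large that $c>0$ and $3^p\le0.1|\Theta_p|$ on $P_-$. A solution satisfies $X\ge0$ and $\mu\|X\|^2+q^TX=0$, so $0$ is the only one.

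Write $X=(x,y)$, $s=c-A^Ty+\mu x$, $w=Ax+\mathbf 1+\mu y$, and $S=x_1+x_2$. With $(u_i,v_i)=\nabla\psi_p(x_i,s_i)$ and $(U_k,V_k)=\nabla\psi_p(y_k,w_k)$, the network is
$$\dot x=-(u+\mu v+A^TV),\qquad\dot y=-(U+\mu V-Av). \tag{14}$$
Since $q>0$, Lemma 2.2(c) gives $\nabla\Psi_p(X)=X+o(\|X\|)$ near $0$, uniformly for $\mu\le1$ and $p$ in compact sets. Hence there is $r_0>0$ such that
$$\frac d{dt}\|X\|^2\le-\|X\|^2\qquad\text{when }\|X\|\le r_0,\ \ p\in P_+,\ \ \mu\le1. \tag{15}$$

*Step 2: exponents in $P_-$.* Consider the region
$$x_1\le2x_2,\qquad x_2\le2x_1,\qquad\|y-\bar y\|\le\delta,\qquad S\ge S_0,\qquad\mu S^p\le\delta .$$
There $s=h-A^T(y-\bar y)+\mu x$ and $\mu S\le\delta S_0^{1-p}$. Let $d=x/S$, so that $d_i\ge1/3$. As $\delta\to0$ and $S_0\to\infty$, Lemma 2.2(c) and (14) give
$$S^p\dot x=-\tfrac{p-1}p\Big[\Gamma(p,d)+\big(d_1^{-p},-d_2^{-p}\big)^T\Big]+o(1),$$
uniformly in the region, in $\mu$, and in $p\in P_-$. By (13) and the choice of $L$, we can fix $\delta$ so that, for all large $S_0$,
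$$0.75\,\tfrac{p-1}p|\Theta_p|\ \le\ S^p\dot x_i\ \le\ 1.25\,\tfrac{p-1}p|\Theta_p|\qquad(i=1,2). \tag{16}$$
With $\delta$ fixed and $S_0\to\infty$, we also have, uniformly,
$$\dot y=-(y-As)+o(1)=-(I+AA^T)(y-\bar y)+o(1).$$
Fix $S_0\ge2$ so large that (16) holds and $\|y-\bar y\|$ has negative derivative whenever it equals $\delta$.

By (16), $\dot x_1<2\dot x_2$, $\dot x_2<2\dot x_1$ and $\dot S>0$. A trajectory can therefore leave the region only through $\mu S^p=\delta$. Until it does, $dS^{p+1}/dt$ lies between two positive constants independent of $\mu$ and $p\in P_-$. Let
$$O=\{x_1<2x_2,\ \ x_2<2x_1,\ \ \|y-\bar y\|<\delta,\ \ S_0<S<2S_0\}.$$
For $\mu=0$, trajectories from $O$ stay in the region and $S\to\infty$. For small $\mu>0$, they stay in it for a time at least $C_2\mu^{-(p+1)/p}$. This proves both statements about $P_-$.

*Step 3: exponents in $P_+$, with $\mu=0$.* Suppose that a trajectory does not converge to $0$. Since $F$ is monotone, $0$ is the only equilibrium [5, Proposition 4.1]. By Lemma 2.3(a) and (15), $\|X(t)\|\to\infty$.

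The energy is bounded, so $x,y,s,w$ are bounded below. Since $A$ has positive entries and $A^Ty=c-s$, both $y$ and $s$ are bounded. Hence $\|x\|\to\infty$ and every $w_k\to\infty$.

By Lemma 2.2(c), $\nabla\psi_p$ is bounded and uniformly continuous on each set $\{|\min\{a,b\}|\le R\}$. Thus $X(t)$ is Lipschitz and $\nabla\Psi_p(X(t))$ is uniformly continuous. It is also square integrable, so it tends to zero. Lemma 2.2(c) further gives $V\to0$ and $U-y\to0$. From (14) we conclude that $u\to0$ and $y-Av\to0$.

Take times tending to infinity along which $v\to v^\infty$ and each $x_i$ converges in $(-\infty,\infty]$. If the limit of $x_i$ is finite, then $v_i^\infty=0$ by Lemma 2.2(b). If it is infinite, then $v_i^\infty=\lim s_i=(c-A^TAv^\infty)_i$. At least one limit is infinite, so $v^\infty$ is one of
$$h,\qquad\frac{c_1e_1}{1+\|Ae_1\|^2},\qquad\frac{c_2e_2}{1+\|Ae_2\|^2}.$$
The limit set of the bounded continuous curve $v(t)$ is connected. Hence $v(t)$ converges to one of these three vectors.

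Choose $i$ with $v_i^\infty>0$. Then $x_i(t)\to\infty$ and $s_i(t)\to v_i^\infty$, so $u_i>0$ eventually. If $v^\infty\ne h$, then $y\to Av^\infty>0$, and so $A^TV>0$ eventually. If $v^\infty=h$, then both components of $x$ tend to infinity and $y\to\bar y$. In this case
$$S^pA^TV=\tfrac{p-1}p\,\Gamma(p,x/S)+o(1),$$
which is eventually positive by (13). In both cases (14) gives $\dot x_i<0$ for all large $t$. This contradicts $x_i\to\infty$ and proves (a).

*Step 4: exponents in $P_+$, with small $\mu$.* We claim that there are $t_0$ and $\mu_0\in(0,1]$ such that every trajectory from $O$, with $p\in P_+$ and $\mu\le\mu_0$, enters $\{\|X\|<r_0\}$ by time $t_0$. Otherwise there are trajectories with $\mu_k\to0$ and $p_k\to p\in P_+$ that avoid this ball on $[0,k]$. By Lemma 2.3(a) and the Arzelà–Ascoli theorem, a subsequence converges locally uniformly. The vector field is jointly continuous in $(X,p,\mu)$, so the limit is a trajectory with $\mu=0$ that never enters the ball. This contradicts Step 3.

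Lemma 2.3(a) bounds the trajectories uniformly up to time $t_0$, and (15) then gives the first estimate in (b). □

**Example 5.1** Given $1<p<p'$, take $Q(\vartheta)=\vartheta_0-\vartheta$ with $2^p<\vartheta_0<2^{p'}$. This gives strongly monotone problems of order 4 on which the larger exponent takes arbitrarily longer to approach the solution.

**Example 5.2** The polynomial $Q(\vartheta)=(\vartheta-6)(\vartheta-12)$ gives problems of order 5 on which $p=2$ and $p=4$ are fast while $p=3$ is slow.

**Remark 5.1** Theorem 5.1 concerns the time needed to approach the solution. It does not contradict the local upper estimate in [5, Remark 4.1]. In these examples the network linearizes to $\dot X=-\rho X$ at the solution for every $p$, so increasing $p$ does not improve the asymptotic rate either.

## 6 Conclusions

We have shown that the well-posed LCPs solved by a steepest descent network determine its admissible NCP-function up to a constant factor, and that no such class of problems strictly contains another. For the generalized FB function, success and failure can be prescribed on any two disjoint compact sets of exponents, either with bounded level sets or with monotonicity. With bounded level sets, deciding whether a successful exponent exists in $[2,3]$ is $\Sigma_2^{\rm P}$-hard; we have not proved a matching upper bound. These are worst-case results, and they leave room for rules for choosing $p$ that hold on structured families of problems or on average.
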